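\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\def\x{\mathbf{x}} \def\w{\mathbf{w}} \def\z{\mathbf{z}} \def\e{\mathbf{e}}
\def\g{\mathbf{g}} \def\h{\mathbf{h}} \def\m{\mathbf{m}}
\def\ba{\mathbf{a}} \def\bc{\mathbf{c}} \def\bu{\mathbf{u}} \def\bv{\mathbf{v}}
\def\R{\mathbb{R}} \def\E{\mathbb{E}}
\def\cL{\mathcal{L}} \def\D{\mathcal{D}} \def\cP{\mathcal{P}}

\title{The Class Prior Sets the Optimal Regret Exponent\\ of One-Pass AUC Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one-pass AUC optimization, each arriving example is charged its average square loss against all earlier examples of the other class. The known dimension-free regret bound is $O(\sqrt T)$, a rate that is optimal for ordinary regression even on i.i.d.\ data. We show that the optimal rate for AUC on i.i.d.\ data is different. If the rarer class has probability $p$, the minimax regret is $T^{\beta(p)}$ up to logarithmic factors, where
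\[
\beta(p)=\frac{1-2p}{2-4p+p^2}.
\]
The exponent decreases continuously from $1/2$ for extremely imbalanced classes to $0$ for balanced classes, however noisy the data are. The lower bound holds for all learners, and it is matched by a one-pass algorithm that stores only class counts, means and covariances. The two bounds also match in the norm and the loss of the comparator. For imbalanced classes, we further prove that any polynomial improvement on $\sqrt T$ requires iterates of polynomially large norm.
\end{abstract}

\noindent\textbf{Keywords:} AUC optimization, pairwise learning, minimax regret, class imbalance, square loss

\section{Introduction}

AUC is the probability that a positive instance is ranked above a negative one \citep{HM82}, and it is a standard measure of performance when the classes differ in size. Its optimization on data streams has been studied with buffers of past examples \citep{ZHJY11,WKPJ12,KSJK13}, with moment statistics \citep{GJZZ13,DZHO15,LCZ25}, and with stochastic reformulations of the population risk \citep{YWL16,LY21}.

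This work concerns the regret in the formulation of \citet{GJZZ13}, where the loss in round $t$ is the average square loss over the pairs formed by the new example and the earlier examples of the other class. Their OPAUC algorithm has regret
\begin{equation}\label{eq:old}
O\big(B^2+B\sqrt{TL^*}\big)
\end{equation}
against a linear ranker of norm $B$ and average loss $L^*$. Logarithmic regret is available at the price of a factor $1/\lambda$, where $\lambda$ is the regularization parameter, or a factor of the dimension \citep{HAK07,LCZ25}. To our knowledge, no bound free of both factors improves on Eq.~\eqref{eq:old}. We ask how far it can be improved on i.i.d.\ streams, the data model for which the loss was designed.

One would expect no improvement at all. For ordinary least squares, Eq.~\eqref{eq:old} is the right order even on i.i.d.\ data \citep{SST10}, and ordinary least squares is the special case in which one positive instance is followed only by negative ones. But an i.i.d.\ stream keeps producing both labels, so old examples are scored again and again. The expected loss of a round is therefore a mixture of test error and training error, in proportions given by the class prior. Fitting noise raises the first and lowers the second.

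We determine the outcome of this competition. When each class has probability at least $p$, the minimax regret is
\begin{equation}\label{eq:new}
B^2\left(1+\frac{TL^*}{B^2}\right)^{\beta(p)},\qquad \beta(p)=\frac{1-2p}{2-4p+p^2},
\end{equation}
up to a factor $O(\ln^5T)$. Eq.~\eqref{eq:old} is the limiting case $\beta=1/2$. Its exponent can thus be improved for every fixed class prior, and for balanced classes its square-root term can be deleted. We also show that Eq.~\eqref{eq:old} remains optimal on imbalanced streams for learners whose iterates have norm $O(B)$. These results are about regret. They do not give a faster rate for the population risk, which is impossible.

Several ingredients are borrowed. The opposite effects of fitting on training and test error go back to \citet{Akaike74}. A related cancellation occurs for alternating regret, where each decision is charged both the current loss and the previous one \citep{CCKPSV23,TZ26}. Our hard distributions combine the coordinate design of \citet{SST10} with the Beta prior of \citet{Vovk01}. What is new is that the two effects act over different ranges of time, and that an exact account of both gives Eq.~\eqref{eq:new}.

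Section~\ref{sec:pre} defines the problem and Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:main} states the results, Section~\ref{sec:pf} proves them, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $|\bv|_K^2=\bv^\top K\bv$. The examples $(\x_1,y_1),\dots,(\x_T,y_T)$ are drawn independently from a distribution $\D$ with $|\x|\le1$ and $y\in\{+1,-1\}$. The class probabilities are $p_\pm$ and the class-conditional distributions are $\D_\pm$. For $0\le\lambda\le1$ and distributions $P,Q$ on the unit ball, let
\[
F(\w;P,Q)=\frac\lambda2|\w|^2+\frac12\,\E_{\x\sim P,\,\x'\sim Q}\big(1-\w^\top(\x-\x')\big)^2 ,
\]
where $\x$ and $\x'$ are independent. The population risk is $\cL(\w)=F(\w;\D_+,\D_-)$.

Let $n_t^\pm$ be the numbers of positive and negative instances before round $t$. Let $\D_t^\pm$ be their empirical distributions, with means $\bc_t^\pm$ and covariance matrices $S_t^\pm$. The loss of \citet{GJZZ13} is
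\[
\cL_t(\w)=\begin{cases}F(\w;\delta_{\x_t},\D_t^-)&\text{if }y_t=+1,\\ F(\w;\D_t^+,\delta_{\x_t})&\text{if }y_t=-1,\end{cases}
\]
where $\delta_\x$ is a point mass. A round is \emph{active} if the class opposite to $y_t$ has already appeared; otherwise $\cL_t=0$.

A learner chooses $\w_t\in\R^d$ from the first $t-1$ examples, possibly at random. As in OPAUC, its norm is not constrained. The regret is
\[
\Reg_T=\sum_{t=1}^T\cL_t(\w_t)-\min_{|\w|\le B}\sum_{t=1}^T\cL_t(\w).
\]
This is the quantity bounded in Theorem~2 of \citet{GJZZ13}, which assumes that the best ranker in hindsight has norm at most $B$.

Let $\cP(p,B,L^*)$ be the set of distributions, in any finite dimension, with $\min(p_+,p_-)\ge p$ and $\min_{|\w|\le B}\cL(\w)\le L^*$. Throughout,
\[
0<p\le\tfrac12,\qquad q=1-p,\qquad 2\le B\le\sqrt T,\qquad 0\le L^*\le\tfrac12,\qquad \Lambda=TL^*/B^2 .
\]
Since $\cL(\mathbf 0)=1/2$, the choice $L^*=1/2$ places no restriction on the noise. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

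\section{The Two-Ridge Approach}\label{sec:alg}

We first give an informal calculation that explains both the algorithm and the exponent. Consider one direction of the feature space, in which the majority class is noisy. Let $a$ be the best weight in this direction and $\bar\sigma$ its least-squares estimate from $n$ noisy observations. With probability $q$ the next example is a fresh observation. With probability $p$ it comes from the minority class, and the old observations are scored again. Up to scaling and an additive constant, the expected loss is about $M(w)=q(w-a)^2+p(w-\bar\sigma)^2$. If we write the learner's weight as $w=p\bar\sigma+q\widehat a$, then
\[
M(w)-M(a)=q^2(\widehat a-a)^2-p^2(\bar\sigma-a)^2 .
\]

The first term is the usual price of estimating $a$. If $a^2\approx1/\alpha$, a ridge estimate makes it about $q^2/(n+\alpha)$. The second term is a gain of about $p^2/n$. The gain has the smaller coefficient, but it starts earlier. Summed over time, the two terms give $q^2\ln(n/\alpha)-p^2\ln n$. A ball of radius $B$ has room for $\alpha B^2$ such directions, each of which receives about $n=\Lambda/\alpha$ observations. The sum is then positive exactly when $\alpha<\Lambda^{\beta(p)}$, which suggests a regret of $B^2\Lambda^{\beta(p)}$.

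Algorithm~\ref{alg} follows this calculation. It mixes a lightly regularized solution of the empirical pairwise problem, which plays the role of $\bar\sigma$, with a more heavily regularized one, which plays the role of $\widehat a$. Let
\[
\m_t=\bc_t^+-\bc_t^-\qquad\text{and}\qquad \widehat H_t=\lambda I+S_t^++S_t^-+\m_t\m_t^\top .
\]
Then $\nabla F(\w;\D_t^+,\D_t^-)=\widehat H_t\w-\m_t$, and so $(\widehat H_t+\mu I)^{-1}\m_t$ minimizes $F(\w;\D_t^+,\D_t^-)+\frac\mu2|\w|^2$.

\begin{algorithm}[t]
\caption{The Two-Ridge Algorithm}\label{alg}
\textbf{Input}: A mixing weight $\theta\in(0,1/2]$ and ridge parameters $\alpha_0\le\alpha_1$.
\begin{algorithmic}[1]
\FOR{$t=1,\dots,T$}
\IF{$t\le\alpha_0$ or $n_t^+n_t^-=0$}
\STATE $\w_t=\mathbf 0$
\ELSE
\STATE $\w_t=\theta\big(\widehat H_t+\frac{\alpha_0}{t}I\big)^{-1}\m_t+(1-\theta)\big(\widehat H_t+\frac{\alpha_1}{t}I\big)^{-1}\m_t$
\ENDIF
\STATE Observe $(\x_t,y_t)$ and update the count, mean and covariance of class $y_t$
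\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Remark.} The algorithm makes one pass and stores the same $O(d^2)$ statistics as OPAUC. It solves two linear systems per round, where OPAUC takes one gradient step.

\section{Main Theoretical Results}\label{sec:main}

We start with the lower bounds, which are proved in Section~\ref{sec:pflow}. They place no limit on memory or computation.

\begin{theorem}\label{thm:low}
Let $\lambda=0$. For every learner there is a distribution in $\cP(p,B,L^*)$ with $p_+=p$ such that
\[
\E\Reg_T\ \ge\ c\,B^2(1+\Lambda)^{\beta(p)} .
\]
\end{theorem}

A positive $\lambda$ lowers the regret of a given sequence of iterates by at most $\lambda TB^2/2$, and raises the comparator's risk by at most $\lambda B^2/2$. The bound is therefore stable under regularization $\lambda\le c/T$. Some restriction on $\lambda$ is needed, because strong convexity gives logarithmic regret.

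The gain described in Section~\ref{sec:alg} comes from fitting noise in many directions, which takes a large norm. The next theorem shows that this cannot be avoided.

\begin{theorem}\label{thm:norm}
Let $\lambda=0$, $p<1/2$ and $W\ge B$. For every learner that always satisfies $|\w_t|\le W$, there is a distribution in $\cP(p,B,L^*)$ with $p_+=p$ such that
\[
\E\Reg_T\ \ge\ c\,B^2+c\,B\sqrt{TL^*}\,(B/W)^{p^2/(1-2p)} .
\]
\end{theorem}

For $W=O(B)$ this matches Eq.~\eqref{eq:old}, which projected gradient descent attains \citep{SST10}. Without a norm constraint, Theorem~\ref{thm:low} is the tight bound, as the following theorem shows. Its proof is in Section~\ref{sec:pfup}.

\begin{theorem}\label{thm:up}
There is a constant $\rho_0\ge1$, depending only on $p$, with the following property. Run Algorithm~\ref{alg} with
\begin{equation}\label{eq:param}
\alpha_0=2000\,p^{-2}\ln^3T,\qquad \alpha_1=\rho_0(1+\Lambda)^{\beta(\theta)}\alpha_0 ,
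\end{equation}
and $\theta=p$. Then, for every $\lambda\in[0,1]$ and every distribution in $\cP(p,B,L^*)$,
\[
\E\Reg_T\ \le\ C\,B^2(1+\Lambda)^{\beta(p)}\ln^5T .
\]
\end{theorem}

Theorems~\ref{thm:low} and~\ref{thm:up} together give Eq.~\eqref{eq:new}. For $p=1/4$, $1/3$, $2/5$ and $1/2$, the optimal exponents are $8/17$, $3/7$, $5/14$ and $0$. In the balanced case the algorithm needs neither $B$ nor $L^*$, and its regret is $O(B^2\ln^5T)$ in every dimension and at every noise level. Eq.~\eqref{eq:old} gives a comparable bound only for essentially noiseless data.

\citet{WKPJ12} and \citet{KSJK13} divide the sum of pairwise losses by $t-1$ instead of by the size of the opposite class. In our notation their loss is $\cL_t'=\big(n_t^{-y_t}/(t-1)\big)\cL_t$, with $\cL'_1=0$. Under this normalization every class prior behaves like the balanced one.

\begin{theorem}\label{thm:all}
Run Algorithm~\ref{alg} with $\theta=1/2$ and the parameters in Eq.~\eqref{eq:param}. For every $\lambda\in[0,1]$ and every distribution with $\min(p_+,p_-)\ge p$, its expected regret for the losses $\cL_t'$ is at most $CB^2\ln^5T$.
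\end{theorem}

\paragraph{Remark.} OPAUC with its prescribed stepsize does not attain the rate of Theorem~\ref{thm:up}. Take $\lambda=0$, $L^*=1/2$ and $T\ge16B^2$, so that the stepsize is $\eta=1/(4+\sqrt{16+2T/B^2})$. On the real line, let the classes be equally likely, with all negatives at $0$ and all positives at $h=B/(2\eta T)$. Then $B/\sqrt{2T}\le hB\le1/2$, and every active round has loss $(1-hw)^2/2$. The iterates stay in $[0,\eta hT]=[0,B/2]$, so each active round costs at least $hB/4$ more than the comparator $w=B$. The expected regret is $\Omega(B\sqrt T)$.

\paragraph{Remark.} Average regret in this model should not be read as a rate of convergence of the risk. In an active round, $\cL_t(\w)$ is unbiased for $\cL(\w)$ when $\w$ is fixed, but not when $\w=\w_t$. We check at the end of Section~\ref{sec:pflow} that the minimax excess risk is $\Omega(B\sqrt{L^*/T})$ for large $\Lambda$ and every class prior. On balanced streams, the optimal average regret is thus smaller than the optimal excess risk by a factor of nearly $\sqrt T$.

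\section{Proofs}\label{sec:pf}

\subsection{Proof of Theorems~\ref{thm:low} and~\ref{thm:norm}}\label{sec:pflow}

In all distributions of this subsection, $p_+=p$, every positive instance is $\mathbf 0$, and a negative instance is $-\z$ for a random vector $\z$. The loss of a pair is then $\frac12(1-\w^\top\z)^2$. We draw the distribution at random and bound the average regret, which gives the same bound for some fixed distribution.

We first prove a lower bound of $cB^2$. Let $d=\lfloor B^2\rfloor$, let $\ba$ be uniform on $\{\pm1\}^d$, and let $\z=a_j\e_j$ with $j$ uniform on $\{1,\dots,d\}$. The comparator $\ba$ has zero loss. Fix $2\le t\le d$, and note that $d\le T$. With probability at least $pq(1-1/d)^{t-2}\ge pq/e$, we have $y_1=+1$ and $y_t=-1$, and the coordinate $j$ of round $t$ has not appeared before. On this event $a_j$ is independent of $\w_t$, so the expected loss is at least $1/2$. Hence $\E\Reg_T\ge pq(d-1)/(2e)\ge cB^2$.

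This proves Theorem~\ref{thm:low} for $p=1/2$, and both theorems when $\Lambda$ is bounded by a constant depending on $p$. From now on $p<1/2$ and $\Lambda$ is sufficiently large. We treat Theorem~\ref{thm:low} as the case $W=\infty$.

For a parameter $\alpha\ge4$ to be chosen later, set
\[
d=\lfloor\alpha B^2/8\rfloor\ge\alpha B^2/16,\qquad \omega=2L^*/d,\qquad v=\alpha/(\alpha+1)\ge4/5 .
\]
We work in $\R^{d+1}$ with basis $\e_0,\dots,\e_d$. Given $\ba\in[-1,1]^d$, let
\[
\Pr[\z=\e_0]=1-2L^*,\qquad \Pr[\z=\pm\e_j]=\omega(1\pm a_j)/2\quad(1\le j\le d).
\]
Since $\cL(\e_0)=L^*$, this distribution belongs to $\cP(p,B,L^*)$. Its risk is minimized by $\w_\ba=\e_0+\sum_ja_j\e_j$.

Let the variables $(1+a_j)/2$ be independent with distribution $\mathrm{Beta}(\alpha/2,\alpha/2)$. Suppose that $N$ signs with mean $a_j$ are observed, that $\bar\sigma$ is their average, and that $\widehat a$ is any estimate based on them. The standard formulas for the Beta posterior give
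\begin{equation}\label{eq:beta}
\E(\widehat a-a_j)^2\ge\frac v{N+\alpha},\qquad\text{and}\qquad \E(\bar\sigma-a_j)^2=\frac vN\ \text{ if }N\ge1 .
\end{equation}
The moments $\E a_j^{2k}=\prod_{i=0}^{k-1}\frac{2i+1}{\alpha+1+2i}$ are at most those of a centered Gaussian with variance $1/(\alpha+1)$. Therefore $\E\exp((\alpha+1)a_j^2/4)\le\sqrt2$. Using $B^2-1\ge3B^2/4$, we get
\begin{equation}\label{eq:tail}
\Pr[|\w_\ba|>B]\le2^{d/2}e^{-3\alpha B^2/16}\le e^{-\alpha B^2/8}\le e^{-\alpha/2}.
\end{equation}
We use $\w_\ba$ as the comparator when it lies in the ball, and $\e_0$ otherwise. Losses are nonnegative and $\E[\sum_t\cL_t(\e_0)\mid\ba]\le TL^*$, so
\begin{equation}\label{eq:comp}
\E\Reg_T\ge\sum_{t=1}^T\E[\cL_t(\w_t)-\cL_t(\w_\ba)]-TL^*e^{-\alpha/2}.
\end{equation}

\begin{lemma}\label{lem:lowround}
Let $s=\omega n_t^-$ and $\Delta_t=\E[\cL_t(\w_t)-\cL_t(\w_\ba)\mid y_1,\dots,y_{t-1}]$. Then $\Delta_t\ge-L^*$. If $n_t^+n_t^->0$, then also
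\[
\Delta_t\ge vL^*\left(\frac{q^2}{s+\alpha}-\frac{p^2}{s}\right)\qquad\text{and}\qquad \Delta_t\ge-\frac{L^*W}{\sqrt{ds}} .
\]
\end{lemma}

\begin{proof}
Given $\ba$ and the labels, the expectation of $\cL_t(\w_\ba)$ is at most $\cL(\w_\ba)\le L^*$. This gives the first claim.

Now suppose that both classes have appeared, and write $n=n_t^-$. Given $\ba$ and the past, the expectation of $\cL_t(\w)$ is $q\cL(\w)+pF(\w;\delta_{\mathbf 0},\D_t^-)$, which is a sum over coordinates. The term of coordinate $0$ is nonnegative and vanishes at $\w_\ba$, so we discard it.

Fix $j\ge1$. Let $N$ be the number of past negatives on coordinate $j$, and let $\bar\sigma$ be the average sign of their vectors $\z$, with $\bar\sigma=0$ if $N=0$. Let $w$ be the $j$-th coordinate of $\w_t$, and put $b=q\omega$ and $b'=pN/n=p\omega N/s$. This coordinate contributes
\begin{equation}\label{eq:coord}
\frac{b+b'}2(w-a_j)^2-b'(w-a_j)(\bar\sigma-a_j)=\frac{b^2(\widehat a-a_j)^2-b'^2(\bar\sigma-a_j)^2}{2(b+b')}
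\end{equation}
to the excess over $\w_\ba$, where $\widehat a=w+(b'/b)(w-\bar\sigma)$.

Condition on the coordinates of all past negatives, on the signs seen on the other coordinates, and on the learner's randomness. These are independent of $a_j$, and $\widehat a$ becomes a function of the $N$ signs on coordinate $j$. By Eq.~\eqref{eq:beta}, the conditional expectation of Eq.~\eqref{eq:coord} is at least
\[
\frac{v\omega}2\left(\frac{q^2}{(N+\alpha)(q+pN/s)}-\frac{p^2N}{s^2(q+pN/s)}\right).
\]
On $N\ge0$, the first fraction is convex and the second is concave. Since $\E N=s$, Jensen's inequality allows us to replace $N$ by $s$. Summing over $j$ and using $d\omega/2=L^*$ proves the second claim.

For the third claim, drop the first term on the left of Eq.~\eqref{eq:coord}. We have $\E[b'a_j(\bar\sigma-a_j)]=0$ and $\E[b'^2(\bar\sigma-a_j)^2]=p^2v\omega^2/s$. By the Cauchy--Schwarz inequality,
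\[
\Delta_t\ge-W\sqrt{dp^2\omega^2/s}=-2pL^*W/\sqrt{ds},
\]
and $2p\le1$.
\end{proof}

Let $s_0=\max(1,d/W^2)$, which is at most $\alpha$. Define the nonincreasing function
\[
f(s)=3/\sqrt{ss_0}\quad(0<s<s_0),\qquad f(s)=p^2/s\quad(s\ge s_0).
\]
Whenever $n_t^+n_t^->0$, we have
\begin{equation}\label{eq:delta}
\Delta_t\ge vL^*\left(\frac{q^2}{s+\alpha}-f(s)\right).
\end{equation}
For $s\ge s_0$ this is the second claim of Lemma~\ref{lem:lowround}. For $s<s_0$, the first claim (if $s_0=1$) or the third (if $s_0=d/W^2$) gives $\Delta_t\ge-L^*/\sqrt{ss_0}$. Eq.~\eqref{eq:delta} then follows from $q^2/(s+\alpha)\le1/\sqrt{ss_0}$ and $v\ge1/2$.

In the rounds with $n_t^+n_t^-=0$ we use $\Delta_t\ge-L^*\ge vL^*q^2/(s+\alpha)-1$. The expected number of these rounds is at most $1/p+1/q\le2/p$.

It remains to sum over $t$. We shall choose $\alpha\le\sqrt\Lambda$, so that $\omega T\ge16\Lambda/\alpha\ge s_0$. Since $\E n_t^-=q(t-1)$, Jensen's inequality gives
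\[
\sum_{t=1}^T\E\frac{q^2}{\omega n_t^-+\alpha}\ge\frac q\omega\ln\frac{q\omega T}\alpha .
\]
The count $n_t^-$ stays at each value for at most $1/q$ rounds in expectation, so
\[
\sum_{t=1}^T\E\big[f(\omega n_t^-);\,n_t^-\ge1\big]\le\frac1{q\omega}\int_0^{\omega T}f(s)\,ds=\frac1{q\omega}\left(6+p^2\ln\frac{\omega T}{s_0}\right).
\]
Substituting into Eq.~\eqref{eq:comp}, we obtain
\begin{equation}\label{eq:lowsum}
\E\Reg_T\ge\frac{vd}{2q}\,\Psi-\frac2p-B^2\Lambda e^{-\alpha/2},\qquad
\Psi=q^2\ln\frac{q\omega T}\alpha-p^2\ln\frac{\omega T}{s_0}-6 .
\end{equation}
From $q^2-p^2=1-2p$, $\omega T\ge\Lambda/\alpha$ and $\alpha/s_0\le\min(\alpha,16W^2/B^2)$, we get
\[
\Psi\ge(1-2p)\ln\frac\Lambda{\alpha^2}-p^2\ln\min\left(\alpha,\frac{16W^2}{B^2}\right)-7 .
\]
Now choose
\[
\alpha=e^{-5/(1-2p)}\max\left\{\Lambda^{\beta(p)},\ \Lambda^{1/2}(B/W)^{p^2/(1-2p)}\right\}.
\]
If the first entry is the larger, then $\Psi\ge(1-2p)\ln\Lambda-(2-4p+p^2)\ln\alpha-7\ge3$. Otherwise $\Psi\ge10-p^2\ln16-7\ge2$.

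For large $\Lambda$ we have $4\le\alpha\le\sqrt\Lambda$. Since $\alpha\ge c\Lambda^{\beta(p)}$ and $\beta(p)>0$, the two subtracted terms in Eq.~\eqref{eq:lowsum} then total at most $d/4$. Hence $\E\Reg_T\ge d/2\ge\alpha B^2/32$, which proves both theorems. \qed

\medskip
The same distributions justify the remark on excess risk, for every $p\le1/2$. Take $\alpha=\sqrt\Lambda$, so that $\omega T\le32\sqrt\Lambda$. By Eq.~\eqref{eq:beta} and Jensen's inequality, every $\w$ computed from $T$ examples satisfies
\[
\E[\cL(\w)-\cL(\w_\ba)]\ge\frac{vL^*}{\omega T+\alpha}\ge\frac v{33}B\sqrt{L^*/T}.
\]
By Eq.~\eqref{eq:tail}, restricting the comparator to the ball lowers this by at most $L^*e^{-\sqrt\Lambda/2}$.

\subsection{Proof of Theorems~\ref{thm:up} and~\ref{thm:all}}\label{sec:pfup}

Let $\theta\in\{p,1/2\}$, $\epsilon=1/\ln T$ and $\rho=\alpha_1/\alpha_0\ge1$. The constants in the lemmas below do not depend on $\rho$.

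Comparing each ridge solution with $\mathbf 0$ shows that its squared norm is at most $t/\alpha_0$. Hence $|\w_t|\le\sqrt T$, and the loss of $\w_t$ on any pair is at most $5T$. In particular the regret is at most $5T^2$, so we may assume that $T$ exceeds any given constant depending on $p$.

Let $\bu$ minimize $\cL$ over the ball of radius $B$, and put $\g=\nabla\cL(\bu)$ and $H=\nabla^2\cL$. Then $0\preceq H\preceq5I$. Let $\bar\x_\pm$ be the class means, and define
\begin{align*}
\xi_+(\x)&=\nabla F(\bu;\delta_\x,\D_-)-\g,\qquad \xi_-(\x)=\nabla F(\bu;\D_+,\delta_\x)-\g,\\
\zeta(\x,\x')&=-\big[(\x-\bar\x_+)(\x'-\bar\x_-)^\top+(\x'-\bar\x_-)(\x-\bar\x_+)^\top\big]\bu .
\end{align*}
Expanding the square gives, for all $P$ and $Q$,
\begin{equation}\label{eq:hoef}
\nabla F(\bu;P,Q)=\g+\E_P\xi_++\E_Q\xi_-+\zeta(\E_P\x,\E_Q\x).
\end{equation}
All four terms have norm $O(B)$, and $|\zeta(\x,\x')|\le2B|\x-\bar\x_+|\,|\x'-\bar\x_-|$.

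The vector $\xi_\pm$ has mean zero under $\D_\pm$; let $\Xi_\pm$ be its covariance. It is a centered conditional expectation of $-(1-\bu^\top\z)\z$, where $\z=\x-\x'$ and $|\z|\le2$. Thus $\tr\Xi_\pm\le8L^*$, and
\begin{equation}\label{eq:Xi}
\Xi:=\Xi_+/p_++\Xi_-/p_-\qquad\text{satisfies}\qquad\tr\Xi\le16L^*/p .
\end{equation}

We need three lemmas. The first controls the empirical Hessians without any dependence on the dimension. It uses the following form of Bernstein's inequality \citep[Theorem~7.7.1]{Tropp15}. Let $X_i$ be independent centered symmetric matrices with $\|X_i\|\le b$ and $\sum_i\E X_i^2\preceq V$. Then, for $\tau\ge\|V\|^{1/2}+b/3$,
\begin{equation}\label{eq:bern}
\Pr\Big[\Big\|\sum\nolimits_iX_i\Big\|\ge\tau\Big]\le\frac{8\tr V}{\|V\|}\exp\left(-\frac{\tau^2/2}{\|V\|+b\tau/3}\right).
\end{equation}

\begin{lemma}\label{lem:hess}
Let $\widehat P$ and $\widehat Q$ be the empirical distributions of independent samples from $\D_+$ and $\D_-$, each of size at least $m$. Let $G$ be the Hessian of $F(\cdot;\widehat P,\widehat Q)$, $F(\cdot;\widehat P,\D_-)$ or $F(\cdot;\D_+,\widehat Q)$. If $1/T\le\mu\le1$ and $m\mu\ge p\alpha_0/4$, then with probability at least $1-T^{-5}$,
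\[
-\epsilon(H+\mu I)\preceq G-H\preceq\epsilon(H+\mu I).
\]
\end{lemma}

\begin{proof}
We use the averaging argument of \citet{Hoeffding63}. Draw $m$ points without replacement from each sample and pair them. The differences $\z_1,\dots,\z_m$ are i.i.d. Let $K=H+\mu I$ and $Y_i=K^{-1/2}\z_i\z_i^\top K^{-1/2}$. Then $Y_i\succeq0$, $\tr Y_i\le4/\mu$ and $\E Y_i\preceq I$.

Set $X_i=(Y_i-\E Y_i)/m$ and $b=4/(m\mu)\le\epsilon^2/25$. We have $\|X_i\|\le b$ and $\sum_i\E X_i^2\preceq b\,\E Y_1$. Obtain $V$ from $b\,\E Y_1$ by raising its largest eigenvalue to $b$, so that $\|V\|=b$ and $\tr V\le5b/\mu$. By Eq.~\eqref{eq:bern}, the variable $\widetilde Z=\|\sum_iX_i\|$, which is at most $4/\mu$, satisfies
\[
\Pr[\widetilde Z\ge\epsilon/2]\le(40/\mu)\exp(-m\mu\epsilon^2/40).
\]

The matrix $K^{-1/2}(G-H)K^{-1/2}$ is the conditional expectation of $\sum_iX_i$ given both samples or given one of them. If $Z$ is its norm, Jensen's inequality gives $\E(Z-\epsilon/2)_+\le\E(\widetilde Z-\epsilon/2)_+$. By Markov's inequality,
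\[
\Pr[Z>\epsilon]\le\frac{320}{\mu^2\epsilon}\exp(-m\mu\epsilon^2/40)\le320\,T^{-23}\ln T\le T^{-5}.\qedhere
\]
\end{proof}

For $t>\alpha_0$, call the labels $y_1,\dots,y_{t-1}$ \emph{typical} if $|n_t^\pm-tp_\pm|\le\epsilon tp_\pm$. By Hoeffding's inequality, they are typical with probability at least $1-T^{-5}$. The next lemma is the multivariate form of the calculation in Section~\ref{sec:alg}. Its two leading coefficients determine the exponent, so no constant factor may be lost in them.

\begin{lemma}\label{lem:round}
Let $t>\alpha_0$ and condition on typical labels. For numbers $\theta_\pm\ge\theta-\epsilon$ with $\theta_++\theta_-=1$, let
\[
M(\w)=\theta_+F(\w;\D_t^+,\D_-)+\theta_-F(\w;\D_+,\D_t^-).
\]
Then $\E[M(\w_t)-M(\bu)]\le\Gamma_t+C\alpha_1B^2/(\epsilon t)$, where
\[
\Gamma_t=\tfrac12\tr\Big(\Xi\big[(1-\theta)^2(tH+\alpha_1I)^{-1}-(\theta^2-C\epsilon)(tH+\alpha_0I)^{-1}\big]\Big).
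\]
\end{lemma}

\begin{proof}
For $i=0,1$, let $\mu_i=\alpha_i/t$ and $K_i=H+\mu_iI$. Put $A=\theta K_0^{-1}+(1-\theta)K_1^{-1}$ and $|\cdot|_*=|\cdot|_{K_0^{-1}}$. These matrices commute, and $\theta K_0^{-1}\preceq A\preceq K_0^{-1}$.

Let $\bar\xi_\pm$ be the mean of $\xi_\pm$ under $\D_t^\pm$, and let $\bar\zeta=\zeta(\bc_t^+,\bc_t^-)$. Define
\[
\h=\g+\bar\xi_++\bar\xi_-\qquad\text{and}\qquad\g_M=\g+\theta_+\bar\xi_++\theta_-\bar\xi_- .
\]
By Eq.~\eqref{eq:hoef}, we have $\nabla M(\bu)=\g_M$ and $\widehat H_t\bu-\m_t=\h+\bar\zeta$. Therefore
\[
(\widehat H_t+\mu_iI)^{-1}\m_t-\bu=-(\widehat H_t+\mu_iI)^{-1}(\h+\bar\zeta+\mu_i\bu).
\]

By Lemma~\ref{lem:hess} with $\mu=\mu_0$, outside an event of probability $3T^{-5}$ we have
\[
-\epsilon K_0\preceq\widehat H_t-H\preceq\epsilon K_0\qquad\text{and}\qquad\nabla^2M\preceq(1+\epsilon)K_0 .
\]
Since $K_0\preceq K_1$, the first relation gives $\|K_i^{1/2}(\widehat H_t+\mu_iI)^{-1}K_i^{1/2}-I\|\le2\epsilon\le1$ for both values of $i$. It follows that $\w_t-\bu=-A\h+\bv$, where
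\[
|\bv|_{K_0}\le2\epsilon|\h|_*+2r,\qquad r=|\bar\zeta|/\sqrt{\mu_0}+B\sqrt{\mu_1}.
\]
We expand the quadratic $M$ at $\bu$. Using $|A\h|_{K_0}\le|\h|_*$ and $2ab\le\epsilon a^2+b^2/\epsilon$, we get
\begin{align*}
M(\w_t)-M(\bu)&\le\g_M^\top(-A\h+\bv)+\tfrac{1+\epsilon}2|-A\h+\bv|_{K_0}^2\\
&\le U:=-\g_M^\top A\h+\tfrac12\h^\top AK_0A\h+C\epsilon\big(|\h|_*^2+|\g_M|_*^2\big)+Cr^2/\epsilon .
\end{align*}
On the exceptional event, the left side is at most $5T$, and $U\ge-|\g_M|_*|\h|_*\ge-CT^2$. Thus $\E[M(\w_t)-M(\bu)]\le\E U+CT^{-3}$.

We now compute $\E U$. Independence of the two classes gives $\E|\bar\zeta|^2\le4B^2/(n_t^+n_t^-)$, so $\E r^2\le C\alpha_1B^2/t$. The vectors $\bar\xi_\pm$ are independent and centered, with covariances $\Xi_\pm/n_t^\pm$. Let $V$ be the sum of these covariances. Then
\[
\E[\g_M^\top A\h]\ge\g^\top A\g+(\theta-\epsilon)\tr(AV),\qquad \E|\g_M|_*^2\le\E|\h|_*^2=|\g|_*^2+\tr(K_0^{-1}V).
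\]
Consequently,
\[
\E U\le\g^\top\big(\tfrac12AK_0A-A+C\epsilon K_0^{-1}\big)\g+\tr\Big(V\big(\tfrac12AK_0A-\theta A+C\epsilon K_0^{-1}\big)\Big)+\frac{C\alpha_1B^2}{\epsilon t}.
\]
Since $AK_0A\preceq A$, the first term is at most $(C\epsilon-\theta/2)|\g|_*^2\le0$. For the second term,
\[
AK_0A-2\theta A=(1-\theta)^2K_1^{-1}K_0K_1^{-1}-\theta^2K_0^{-1}\preceq(1-\theta)^2K_1^{-1}-\theta^2K_0^{-1}.
\]
Finally, typical labels give $(1-\epsilon)\Xi/t\preceq V\preceq(1+2\epsilon)\Xi/t$. Replacing $V$ by $\Xi/t$ therefore costs at most $C\epsilon\tr(\Xi K_0^{-1})/t$, and the lemma follows.
\end{proof}

The last lemma passes from $\bu$ to the best ranker in hindsight.

\begin{lemma}\label{lem:hind}
Let $J=(TH+\alpha_1I)^{-1}$. Then
\[
\E\Big[\sum\nolimits_t\cL_t(\bu)-\min_{|\w|\le B}\sum\nolimits_t\cL_t(\w)\Big]\le CT\tr(\Xi J)+C\alpha_1B^2 ,
\]
and the same bound holds for the losses $\cL_t'$.
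\end{lemma}

\begin{proof}
In both cases the loss is $\nu_t\cL_t$, where $\nu_t\in[0,1]$ depends only on the labels and vanishes in inactive rounds. Let
\[
\g_\Sigma=\sum\nolimits_t\nu_t(\nabla\cL_t(\bu)-\g)\qquad\text{and}\qquad H_\Sigma=\sum\nolimits_t\nu_t\nabla^2\cL_t .
\]
For $|\w|\le B$ and $\bv=\w-\bu$, the optimality of $\bu$ gives $\g^\top\bv\ge0$. Hence
\begin{equation}\label{eq:hind}
\sum\nolimits_t\nu_t\big(\cL_t(\bu)-\cL_t(\w)\big)\le-\g_\Sigma^\top\bv-\tfrac12\bv^\top H_\Sigma\bv .
\end{equation}

With probability at least $1-T^{-5}$, the first half of the stream contains at least $pT/4$ positives and the second half at least $pT/4$ negatives. Each pair formed from these two sets enters the total loss with weight at least $1/T$. So $H_\Sigma\succeq(p^2T/16)G$, where $G$ is the Hessian of the empirical risk on these pairs.

Apply Lemma~\ref{lem:hess} with $\mu=\alpha_0/T$, conditionally on the labels. With overall probability at least $1-2T^{-5}$, we get $G\succeq H/2-(\alpha_0/T)I$, and therefore
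\[
H_\Sigma\succeq(p^2/32)J^{-1}-\alpha_1I .
\]
Since $|\bv|\le2B$, the right side of Eq.~\eqref{eq:hind} is then at most $16|\g_\Sigma|_J^2/p^2+2\alpha_1B^2$. On the remaining event, the left side is at most $5T^2$.

It remains to bound $\E|\g_\Sigma|_J^2$. By Eq.~\eqref{eq:hoef}, in an active round with $y_t=+1$,
\[
\nabla\cL_t(\bu)-\g=\xi_+(\x_t)+\E_{\D_t^-}\xi_-+\zeta(\x_t,\bc_t^-),
\]
and the case $y_t=-1$ is symmetric. This splits $\g_\Sigma$ into three sums. We use the binomial estimate $\E[1/n_t^\pm;\,n_t^\pm\ge1]\le2/(tp_\pm)$.

Given all the labels, the first and third sums have martingale differences as terms. Their expected squared $J$-norms are therefore at most $T\tr(\Xi J)$ and $\sum_tCB^2/(\alpha_1t)\le CB^2$, respectively. The $t$-th term of the second sum has expected squared $J$-norm at most $(2/t)\tr(\Xi J)$. By Minkowski's inequality, the expected squared $J$-norm of that sum is at most $8T\tr(\Xi J)$. Adding the three bounds proves the lemma.
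\end{proof}

\noindent\textbf{Proof of Theorems~\ref{thm:up} and~\ref{thm:all}.}
The rounds $t\le\alpha_0$ cost at most $\alpha_0/2$ in total. Consider a later round with typical labels.

For Theorem~\ref{thm:up}, the expectation of $\cL_t$ given the past is the function $M$ of Lemma~\ref{lem:round} with $\theta_+=p_-$ and $\theta_-=p_+$. Both weights are at least $\theta=p$. In this case put $\kappa=1$.

For Theorem~\ref{thm:all}, take $L^*=1/2$ and put $\kappa=2p_+p_-\ge p$. The expectation of $\cL'_t$ given the past has weights $p_-n_t^+/(t-1)$ and $p_+n_t^-/(t-1)$ in place of $\theta_+$ and $\theta_-$. It therefore equals $\kappa(1+O(\epsilon))M$ for some weights $\theta_\pm\ge(1-\epsilon)/2$. The factor $1+O(\epsilon)$ is absorbed by enlarging the constant in $\Gamma_t$.

In both cases, atypical labels add at most $CT^{-4}$ per round, because the loss is at most $5T$ and $|\Gamma_t|\le C$. We now combine Lemmas~\ref{lem:round} and~\ref{lem:hind}. In an eigenbasis of $H$, with eigenvalues $h_j\in[0,5]$, the expected regret is at most
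\begin{equation}\label{eq:total}
C\alpha_1B^2\ln^2T+\frac\kappa2\sum\nolimits_j\Xi_{jj}\,\phi(h_j),
\end{equation}
where, for a constant $C_1$ depending only on $p$,
\[
\phi(h)=\sum_{\alpha_0<t\le T}\left(\frac{(1-\theta)^2}{th+\alpha_1}-\frac{\theta^2-C_1\epsilon}{th+\alpha_0}\right)+\frac{C_1T}{Th+\alpha_1}.
\]

We may assume that $C_1\epsilon\le\theta^2/2$. For $h>0$, put $s=Th/\alpha_0\le T$ and compare the sums with integrals over $[0,T]$. The omitted terms $1/(th+\alpha_0)$ with $0\le t\le\alpha_0$ total at most $2$, so
\[
\phi(h)\le2+\frac T{\alpha_0}\cdot\frac{\psi(s)}s,\qquad
\psi(s)=(1-\theta)^2\ln\Big(1+\frac s\rho\Big)+\frac{C_1s}{s+\rho}-(\theta^2-C_1\epsilon)\ln(1+s).
\]
Choose $\rho_0$ so that $\frac{p^2}2\ln\rho_0\ge1+3C_1$, and recall that $\rho=\rho_0(1+\Lambda)^{\beta(\theta)}$. There are two ranges of $s$.
\begin{itemize}
\item If $s\le\rho$, concavity gives $\ln(1+s)\ge(s/\rho)\ln(1+\rho)$. Hence
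\[
\psi(s)\le\frac s\rho\Big(1+C_1-\frac{\theta^2}2\ln(1+\rho)\Big)\le0 .
\]
\item If $\rho<s\le T$, then $\epsilon\ln(1+s)\le2$. Hence
\[
\psi(s)\le(1-\theta)^2\ln\frac{2s}\rho-\theta^2\ln s+3C_1\le(1-2\theta)\ln s-(1-\theta)^2\ln\frac\rho{\rho_0}.
\]
The definition of $\beta$ gives $(1-\theta)^2\beta(\theta)=(1-2\theta)(1-\beta(\theta))$, and so
\[
\psi(s)\le(1-2\theta)\ln\big(s(1+\Lambda)^{\beta(\theta)-1}\big)\le s(1+\Lambda)^{\beta(\theta)-1}.
\]
\end{itemize}
Thus $\phi(h)\le2+T(1+\Lambda)^{\beta(\theta)-1}$ for all $h\in(0,5]$, and also for $h=0$ by continuity.

By Eq.~\eqref{eq:Xi} and $TL^*=B^2\Lambda$, the second term of Eq.~\eqref{eq:total} is at most $CB^2(1+\Lambda)^{\beta(\theta)}$. By Eq.~\eqref{eq:param}, the first term is at most $CB^2(1+\Lambda)^{\beta(\theta)}\ln^5T$. Taking $\theta=p$ proves Theorem~\ref{thm:up}, and taking $\theta=1/2$ proves Theorem~\ref{thm:all}. \qed

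\section{Conclusion}\label{sec:con}

We have determined how far the regret bound of one-pass AUC optimization can be improved on i.i.d.\ streams. Because the loss scores old examples again, the optimal exponent depends on the class prior and equals $(1-2p)/(2-4p+p^2)$. A mixture of two ridge solutions attains it from class means and covariances, and no learner does better even if it stores the whole stream.

Our bounds differ by a factor $O(\ln^5T)$, and we have not optimized their constants. We also do not know whether Theorem~\ref{thm:norm} is tight for intermediate norms. It would be interesting to learn whether the optimal exponent can be reached with $O(d)$ memory, and what replaces it for other surrogate losses.

\begin{thebibliography}{99}

\bibitem[Akaike(1974)]{Akaike74}
H.~Akaike. A new look at the statistical model identification. \emph{IEEE Transactions on Automatic Control}, 19(6):716--723, 1974.

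\bibitem[Cevher et~al.(2023)]{CCKPSV23}
V.~Cevher, A.~Cutkosky, A.~Kavis, G.~Piliouras, S.~Skoulakis, and L.~Viano. Alternation makes the adversary weaker in two-player games. In \emph{NeurIPS}, 2023.

\bibitem[Ding et~al.(2015)]{DZHO15}
Y.~Ding, P.~Zhao, S.~C.~H. Hoi, and Y.-S. Ong. An adaptive gradient method for online AUC maximization. In \emph{AAAI}, 2015.

\bibitem[Gao et~al.(2013)]{GJZZ13}
W.~Gao, R.~Jin, S.~Zhu, and Z.-H. Zhou. One-pass AUC optimization. In \emph{ICML}, 2013. arXiv:1305.1363.

\bibitem[Hanley and McNeil(1982)]{HM82}
J.~A. Hanley and B.~J. McNeil. The meaning and use of the area under a receiver operating characteristic (ROC) curve. \emph{Radiology}, 143(1):29--36, 1982.

\bibitem[Hazan et~al.(2007)]{HAK07}
E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning}, 69:169--192, 2007.

\bibitem[Hoeffding(1963)]{Hoeffding63}
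W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kar et~al.(2013)]{KSJK13}
P.~Kar, B.~K. Sriperumbudur, P.~Jain, and H.~C. Karnick. On the generalization ability of online learning algorithms for pairwise loss functions. In \emph{ICML}, 2013. arXiv:1305.2505.

\bibitem[Lei and Ying(2021)]{LY21}
Y.~Lei and Y.~Ying. Stochastic proximal AUC maximization. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem[Luo et~al.(2025)]{LCZ25}
J.~Luo, D.~Cheng, and B.~Zhang. Online AUC optimization based on second-order surrogate loss. arXiv:2510.21202, 2025.

\bibitem[Srebro et~al.(2010)]{SST10}
N.~Srebro, K.~Sridharan, and A.~Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.

\bibitem[Tao and Zheng(2026)]{TZ26}
Y.~Tao and W.~Zheng. Optimal alternating regret for online learning and games. arXiv:2608.24731, 2026.

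\bibitem[Tropp(2015)]{Tropp15}
J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 8(1--2):1--230, 2015.

\bibitem[Vovk(2001)]{Vovk01}
V.~Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69(2):213--248, 2001.

\bibitem[Wang et~al.(2012)]{WKPJ12}
Y.~Wang, R.~Khardon, D.~Pechyony, and R.~Jones. Generalization bounds for online learning algorithms with pairwise loss functions. In \emph{COLT}, 2012.

\bibitem[Ying et~al.(2016)]{YWL16}
Y.~Ying, L.~Wen, and S.~Lyu. Stochastic online AUC maximization. In \emph{NIPS}, 2016.

\bibitem[Zhao et~al.(2011)]{ZHJY11}
P.~Zhao, S.~C.~H. Hoi, R.~Jin, and T.~Yang. Online AUC maximization. In \emph{ICML}, 2011.

\end{thebibliography}
\end{document}
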